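# Global exactness of Expectation Propagation in the large-data limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation Propagation (EP) replaces a posterior distribution by a Gaussian. Dehaene and Barthelmé proved that, in fixed dimension, *some* fixed point of EP is asymptotically exact. Without log-concavity there may be other, very poor, fixed points. EP ranks its fixed points through its estimate of the marginal likelihood, but this estimate is not a bound, so the ranking needs justification.

We give a population criterion under which the ranking is correct. The leading fixed points are then in bijection with the dominant modes, all others have exponentially smaller evidence, and the evidence-weighted mixture of the leading ones is within $O_P(d^{3/4}n^{-1/2})$ of the posterior in total variation. The dimension $d$ may thus be $o(n^{2/3})$, and neither log-concavity nor identifiability is needed. The criterion holds for well-specified robust regression, classification with label noise, and mixtures of Cauchy regressions. In fixed dimension, with one dominant mode and a tail condition, it is also necessary. It fails for a Cauchy location model with a badly chosen scale, where the top-ranked fixed point becomes singular to the posterior.

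## Introduction

Expectation Propagation (Minka, 2001a) is a standard tool of approximate Bayesian inference. It is often applied to likelihoods that are not log-concave, such as mixtures (Paquet et al., 2009) and Student-$t$ regression (Jylänki et al., 2011). The EP equations can then have several solutions. Each comes with an estimate $Z_{EP}$ of the marginal likelihood, or evidence, and the variational formulation of EP selects the solution for which $Z_{EP}$ is largest (Minka, 2001b; Heskes and Zoeter, 2002).

The basic large-data result is Theorem 4 of Dehaene and Barthelmé (2018). For smooth, identifiable models of fixed dimension, it provides a fixed point within $O(n^{-1/2})$ of the posterior in total variation. Its authors note that other fixed points may be very poor, and that their argument does not cover growing dimension. Dehaene and Barthelmé (2015) bound the moment errors of all fixed points, but for strongly log-concave sites in one dimension. Hjort and Titterington (2026) study particular mixture problems.

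More is known about competing methods. Wang and Blei (2019) prove consistency of the global optimum of variational Bayes, even under misspecification. Katsevich and Rigollet (2024) bound the error of a local solution of Gaussian variational inference by $O(d/\sqrt n)$. Katsevich (2023) shows that $d^2\ll n$ is in general necessary for the Laplace approximation.

In this article we turn the existence theorem of Dehaene and Barthelmé into a global one. We identify the fixed points of largest evidence and prove that they are exact, allowing several modes and $d=o(n^{2/3})$. This range of dimensions relies on the index structure of the sites. We also find that, unlike for variational Bayes, the answer depends on whether the model is well specified.

Section 1 recalls the EP free energy. Section 2 treats one site, then the neighborhood of one mode, and finally the whole space, which gives our main result, Theorem 3. Section 3 applies it to well-specified models and proves the converse. Section 4 discusses limitations. Complete proofs are in the supplementary information.

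### Notation and background

The target distribution on $\mathbb R^d$ is
$$p_n(x)=\frac1{Z_n}\,\pi(x)\prod_{i=1}^n l_i(A_ix),\qquad l_i=e^{-\phi_i},\qquad \pi=\mathcal N(0,Q_0^{-1}). \tag{1}$$
Each $A_i$ is a $k\times d$ matrix of rank $k$, and $k$ is fixed. The case $k=d$, $A_i=I$ gives general sites in fixed dimension, and $k=1$ gives regression models. We put $\psi(x)=\frac12x^TQ_0x+\sum_i\phi_i(A_ix)$.

Gaussians may be degenerate, so point masses count as Gaussians. The image of $q$ under $A$ is $Aq$, and $\gamma$ is a standard Gaussian. A *quadratic* is a polynomial of degree at most two. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $W$ for the 2-Wasserstein distance, and $W(q,x)$ for $W(q,\delta_x)$. "With high probability" means with probability tending to one.

#### Three inequalities

If $q=\mathcal N(m,\Sigma)$, the inequality of Talagrand (1996) states that
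$$KL(q'\|q)\ge \frac{W(q',q)^2}{2\|\Sigma\|}. \tag{2}$$
If $p\propto e^{-\psi}$ and $q$ are densities on a ball where $\nabla^2\psi\succeq\alpha I$, the logarithmic Sobolev inequality (Bobkov and Ledoux, 2000) states that
$$KL(q\|p)\le\frac1{2\alpha}E_q|\nabla\log(q/p)|^2. \tag{3}$$
Finally, every Gaussian vector $\xi$ satisfies
$$\mathbb P(|\xi|\le\eta)\le 2\eta\,(E|\xi|^2)^{-1/2}. \tag{4}$$
Indeed, diagonalizing the covariance and using $e^{-s}\le(1+2s)^{-1/2}$ gives $Ee^{-t|\xi|^2}\le(1+2tE|\xi|^2)^{-1/2}$. Markov's inequality with $t=1/(2\eta^2)$ then yields (4).

## 1 From fixed points to the free energy

### Fixed points

Let $\rho$ be a non-degenerate Gaussian on $\mathbb R^k$. We call $u$ a *residual of $\phi$ at $\rho$* if $\phi-u$ is a quadratic and the *hybrid* $h\propto\rho e^{-u}$ is a probability density with the mean and covariance of $\rho$. The site approximation is then $f=e^{u-\phi}$, and the cavity is $\rho/f$.

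A non-degenerate Gaussian $q$ is an *EP fixed point* if each $\phi_i$ has a residual $u_i$ at $A_iq$ and $\pi(x)\prod_if_i(A_ix)=Z_q\,q(x)$ for a constant $Z_q$. Its evidence is
$$Z_{EP}(q)=Z_q\prod_iE_{A_iq}\,e^{-u_i}.$$
These are the usual definitions. We do not require the cavities to be normalizable.

### The free energy

For a continuous $\phi$ of at most quadratic growth and any Gaussians $\rho$ and $q$, define
$$g_\phi(\rho)=\inf_h\big\{KL(h\|\rho)+E_h\phi\big\},\qquad F_n(q)=KL(q\|\pi)+\sum_{i=1}^ng_{\phi_i}(A_iq). \tag{5}$$
The infimum is over distributions $h$ with the mean and covariance of $\rho$. This is the free energy of Minka (2001b) and Heskes and Zoeter (2002), with the hybrids minimized out.

Clearly $g_\phi(\delta_y)=\phi(y)$. Dropping the constraint, or taking $h=\rho$, gives the first two relations below. The third holds for every quadratic $P$:
$$-\log E_\rho e^{-\phi}\le g_\phi(\rho)\le E_\rho\phi,\qquad g_{\phi+P}(\rho)=g_\phi(\rho)+E_\rho P. \tag{6}$$
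The upper bound is the loss of variational Bayes. The lower bound is the predictive loss studied by Masegosa (2020) and Morningstar et al. (2022).

If $u$ is a residual with hybrid $h$, then
$$KL(h'\|\rho)+E_{h'}u=KL(h'\|h)-\log E_\rho e^{-u}.$$
Hence $g_u(\rho)=-\log E_\rho e^{-u}$, the hybrid is the only minimizer in (5), and a residual is unique up to an additive constant. By (6), a fixed point $q$ and any Gaussian $q'$ satisfy
$$F_n(q')=KL(q'\|q)-\log Z_q+\sum_ig_{u_i}(A_iq'). \tag{7}$$
In particular, $F_n(q)=-\log Z_{EP}(q)$.

## 2 Asymptotic behavior of the EP free energy

### 2.1 Assumptions

The pairs $(\phi_i,A_i)$ are independent copies of a pair $(\phi,A)$. Their law, the prior and $d$ may depend on $n$, while $k$, $J$ and $K$ do not. Let $\Phi(x)=E\phi(Ax)$.

* **(A1)** The function $\phi\ge0$ is $C^3$, with $\|\nabla^2\phi\|\le K$, $\|\nabla^3\phi\|\le K$ and $E\phi(0)^2\le K$.
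* **(A2)** $E\exp(|Av|^2/K)\le2$ for all unit vectors $v$, and $K^{-1}I\preceq Q_0\preceq Kd\,I$.
* **(A3)** $\Phi$ attains its minimum $\Phi^\star$ at points $x_1,\dots,x_J$ that are at least $1/K$ apart, with $|x_j|\le K$ and $\nabla^2\Phi(x_j)\succeq I/K$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and $K$. Assumption (A1) implies
$$\|\nabla^2\phi(y)-\nabla^2\phi(y')\|\le2K\min(1,|y-y'|). \tag{8}$$

The global behavior of EP is governed by the population free energy and its truncations,
$$G(q)=E\,g_\phi(Aq),\qquad G_M(q)=E\min\{g_\phi(Aq),M\}.$$
Note that $G(\delta_x)=\Phi(x)$. Our criterion is the following gap condition.

* **(G)** For every $\epsilon>0$ there are $M,\kappa>0$, independent of $n$, such that $G_M(q)\ge\Phi^\star+\kappa$ for all Gaussians $q$ with $\min_jW(q,x_j)\ge\epsilon$.

On point masses, this is a separation condition in the style of Wald (1949). What is specific to EP is that it must also hold on Gaussians of positive width. Section 3 examines when it does.

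### 2.2 Limit behavior of a single site

Under a narrow Gaussian, the residual of a site is small. We need one further property: the free energy of the residual is nearly flat when that Gaussian is moved.

**Theorem 1** (A site under a narrow Gaussian). *Let $\phi$ satisfy (8). There is $\sigma_0\in(0,1)$, depending only on $k$ and $K$, with the following property. If $\rho=\mathcal N(\mu,V)$ is non-degenerate and $\sigma^2=\operatorname{tr}V\le\sigma_0^2$, then $\phi$ has exactly one residual $u$ at $\rho$ with $u(\mu)=0$. The quadratic $\phi-u$ depends continuously on $(\mu,V)$, and:*

*(a) $|\nabla u(\mu)|\le C\sigma^2$ and $\|\nabla^2u(\mu)\|\le C\sigma$.*

*(b) $|E_\rho\nabla u|\le C\sigma^5$, $\ \|E_\rho\nabla^2u\|\le C\sigma^4$, and $E_\rho u^2+|E_\rho u-g_u(\rho)|\le C\sigma^6$.*

*(c) For every Gaussian $\rho'$ and every $w\ge W(\rho,\rho')$,*
$$g_u(\rho')\ge g_u(\rho)-C\big(\sigma+\min(1,w)\big)w^2.$$

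Part (a) is a counterpart of Theorem 1 of Dehaene and Barthelmé (2018). Part (c) will give uniqueness.

### 2.3 Fixed points near a mode

We now describe all fixed points in a neighborhood of $x_j$ whose size does not shrink with $n$. Put $\tau_n=d^{3/2}/n+d^3/n^2$.

**Theorem 2** (One fixed point per mode). *Assume (A1)–(A3) and $d=o(n)$. For a small enough $\epsilon_0>0$, depending only on $k$ and $K$, let*
$$\mathcal B_j=\{q\text{ Gaussian}:W(q,x_j)\le\epsilon_0\},\qquad B_j=\{x:|x-x_j|\le\epsilon_0\}.$$
*With high probability, $\mathcal B_j$ contains exactly one fixed point $q_j$. Its cavities are normalizable, and it is the only minimizer of $F_n$ on $\mathcal B_j$. Moreover $W(q_j,x_j)=O_P(\sqrt{d/n})$, and*
$$d_{TV}\big(q_j,\,p_n(\cdot\,|B_j)\big)=O_P\big(d^{3/4}n^{-1/2}\big),\qquad\log\frac{Z_{EP}(q_j)}{Z_n\,p_n(B_j)}=O_P(\tau_n). \tag{9}$$

*Outline of proof.* Existence follows from Brouwer's theorem, as in Dehaene and Barthelmé (2018). Testing the fixed-point equation against a spectral projection shows that every fixed point in $\mathcal B_j$ has covariance $O(1/n)$. The first term of (7) then dominates the variation of all the others. Section 5.3 gives the details.

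*Remark.* The proof uses (A1) only through the smoothness of $\phi$, inequality (8) and Lemma 8(c). It also applies to a flat prior, with $KL(q\|\pi)$ read as $\int q\log q$. Under the hypotheses of Dehaene and Barthelmé, (8) holds and Lemma 8(c) follows from Chebyshev's inequality. Theorem 2 is therefore valid in their setting, without a bound on fourth derivatives. Their identifiability assumption gives $p_n(B_1)\to1$, which recovers the exactness of $q_1$.

### 2.4 Global behavior in the large-data limit

It remains to compare the $q_j$ with all other fixed points. These may be wide, in which case no expansion of the sites is available.

**Theorem 3** (The fixed points of largest evidence are exact). *Assume (A1)–(A3), (G) and $d\log n=o(n)$. There is $\kappa_0>0$ such that, with high probability,*
$$e^{-F_n(q)}\le e^{-\kappa_0n}\min_jZ_{EP}(q_j)\qquad\text{for all Gaussians }q\notin\mathcal B_1\cup\dots\cup\mathcal B_J.$$
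*Thus $q_1,\dots,q_J$ are the $J$ fixed points of largest evidence, and every global minimizer of $F_n$ is one of them. With $\hat Z=\sum_jZ_{EP}(q_j)$,*
$$d_{TV}\Big(p_n,\ \sum_{j=1}^J\frac{Z_{EP}(q_j)}{\hat Z}\,q_j\Big)=O_P\big(d^{3/4}n^{-1/2}\big),\qquad\log\hat Z=\log Z_n+O_P(\tau_n).$$
*Both errors tend to zero if $d=o(n^{2/3})$.*

*Outline of proof.* We need a law of large numbers that is uniform over Gaussians, although a Gaussian has about $d^2/2$ parameters, possibly many more than $n$. We show that the truncated site free energy is stable under small relative changes of covariance. Every covariance can then be replaced by a random one of bounded rank, which has $O(d)$ parameters. Sections 5.4 and 5.5 give the details.

## 3 Consequences for statistical models

### 3.1 Well-specified models

Let $p(Y|y)$, $y\in\mathbb R^k$, be a family of positive densities that does not depend on $n$. The model is *well specified* if $\phi(y)=-\log p(Y|y)$ up to a term depending only on $Y$, and if $Y\sim p(\cdot|Ax_1)$ given $A$, where $|x_1|\le K$.

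For a statistic $T$ with $|T|\le1$, let $\theta_T(y)$ be its mean under $p(\cdot|y)$. Define
$$\Delta(\rho,y_0)=\sup_{T,P}E_\rho\big[(\theta_T(y)-\theta_T(y_0))P(y)\big],$$
where $P$ runs over quadratics with $E_\rho P^2\le1$. The choice $P=1$ gives the $L^1$ distance between the predictive density $E_\rho\,p(\cdot|y)$ and the true one. The other choices exploit the moment constraints of EP. They matter in binary regression, where a wide $\rho$ can have exactly the right predictive distribution.

**Theorem 4** (An information inequality for EP). *In a well-specified model satisfying (A1) and (A2), every Gaussian $q$ and every $M>0$ satisfy*
$$G_M(q)\ge\Phi(x_1)+c\,E\,\Delta(Aq,Ax_1)^2-C/M. \tag{10}$$

The constants do not depend on $d$, so (G) reduces to a question about the $k$-dimensional family.

**Corollary 5** (Regression and mixtures). *Consider a well-specified model satisfying (A1) and (A2). In each case below, (A3) and (G) hold after enlarging $K$, so Theorem 3 applies when $d\log n=o(n)$.*

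*(a) Single-index models, with $J=1$. Here $A=a^T$ with $Eaa^T\succeq I/K$, and some $\theta_T$ has a continuous, strictly positive derivative.*

*(b) Mixtures of Cauchy regressions, with $J=k!$. Here $x=(x^{(1)},\dots,x^{(k)})$ and $Ax=(a^Tx^{(\ell)})_{\ell\le k}$, with $a$ standard Gaussian. The density $p(\cdot|y)$ is the equal mixture of the unit-scale Cauchy densities centered at $y_1,\dots,y_k$. The true components $x_1^{(\ell)}$ are at least $1/K$ apart.*

Case (a) covers linear regression with any noise density proportional to $e^{-\varphi}$, where $\varphi\ge0$ is $C^3$, $\varphi''$ and $\varphi'''$ are bounded, and $\int\varphi^2e^{-\varphi}<\infty$. One takes $T=1\{Y>0\}$. The noise may be Student-$t$, skewed or multimodal. With $T=Y$, case (a) also covers probit and logistic regression whose labels are flipped with a known probability below $1/2$.

In case (b), (A1) holds automatically, since each derivative of the Cauchy density is bounded by a multiple of that density.

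### 3.2 Failure under misspecification

We now show that the condition on wide Gaussians cannot be removed. The function $F_n$ always has a global minimizer under (A1). Indeed, it is continuous on non-degenerate Gaussians (Lemma 9) and dominates $KL(\cdot\|\pi)$, whose sublevel sets are compact.

**Theorem 6** (The criterion is necessary). *Let $d$, the prior and the law of $(\phi,A)$ be fixed. Assume that (A1)–(A3) hold, that $x_1$ is the only minimizer of $\Phi$, and that the condition in (G) holds for at least one, possibly large, $\epsilon$. Let $\hat q_n$ be a global minimizer of $F_n$.*

*(a) $d_{TV}(\hat q_n,p_n)\to0$ in probability if and only if $G(q)>\Phi^\star$ for every Gaussian $q$ that is not a point mass.*

*(b) If $G(q)<\Phi^\star$ for some $q$, then $d_{TV}(\hat q_n,p_n)\to1$ in probability. For some $\kappa>0$, also $e^{-F_n(\hat q_n)}\ge e^{\kappa n}Z_n$ with high probability.*

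*(c) If $\inf_y(1+|y|)^3e^{-\phi(y)}>0$ almost surely, then $\hat q_n$ is a fixed point with normalizable cavities. The global minimizers are then exactly the fixed points of largest evidence.*

Failure can occur even when $\Phi$ has a single critical point.

**Corollary 7** (A Cauchy model with the wrong scale). *Let $d=k=1$, $A_i=1$, $\pi=\mathcal N(0,1)$ and $l_i(x)=(1+(Y_i-x)^2)^{-1}$. Let the $Y_i$ be Cauchy with center $0$ and scale $s$. If $s=1$, the fixed point of largest evidence is within $O_P(n^{-1/2})$ of $p_n$ in total variation. For every sufficiently large fixed $s$, its distance to $p_n$ tends to one in probability, and its evidence exceeds $Z_n$ by a factor exponential in $n$.*

For every $s$, the exact fixed point $q_1$ is still present. For large $s$, EP prefers a wide Gaussian, under which each hybrid can place a spike on its own observation.

## 4 Conclusion

Under (G), EP's own evidence identifies the exact fixed points and assigns them the correct weights. In well-specified models, (G) follows from an information inequality that does not depend on the dimension. Under misspecification, the evidence can prefer a wrong fixed point by an exponential margin.

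Our results concern fixed points and the free energy. They do not show that a given iteration reaches the $q_j$, and they do not cover the averaged variant of EP. The global theorem uses bounded likelihoods and a Gaussian prior. We have not proved that the exponent $2/3$ is optimal, nor computed the scale at which the Cauchy model starts to fail.

# Supplementary information

## 5 Proofs

### 5.1 A single site

#### Integration by parts

Let $\phi$ satisfy (8), and let $u$ be a residual at a non-degenerate $\rho=\mathcal N(\mu,V)$ of any width. The hybrid is $h\propto e^{-U}$, where $U=u+\frac12(y-\mu)^TV^{-1}(y-\mu)$.

The gradient of $U$ grows at most linearly and $h$ has a second moment. We may therefore integrate $\nabla U$ by parts against $1$, $y-\mu$ and $\nabla u$. Since $h$ has mean $\mu$ and covariance $V$, this gives
$$E_h\nabla u=0,\qquad E_h[\nabla u\,(y-\mu)^T]=0,\qquad E_h\nabla^2u=E_h[\nabla u\nabla u^T]. \tag{11}$$
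The first two identities are the Stein relations of Dehaene and Barthelmé (2018) and Dehaene (2016). They imply that, for every affine map $b$,
$$E_h|\nabla u+b|^2=E_h|\nabla u|^2+E_h|b|^2. \tag{12}$$

Let $\Lambda=\nabla^2(\phi-u)$ be the site precision, and let $H$ be any value of $\nabla^2\phi$. Choose $b$ so that $\nabla u+b=\nabla\phi(y)-\nabla\phi(\mu)-H(y-\mu)$. The linear part of $b$ is $\Lambda-H$, so (8) and (12) give
$$\operatorname{tr}\big[(\Lambda-H)V(\Lambda-H)\big]\le4K^2\operatorname{tr}V. \tag{13}$$

#### Proof of Theorem 1

*Existence.* Write $y=\mu+V^{1/2}z$ with $z\sim\gamma$. Let $R(z)$ be $\phi(y)$ minus its second-order Taylor polynomial at $\mu$. By (8), $|R|\le K\min(\sigma^2|z|^2,\sigma^3|z|^3)$.

Let $t(z)$ list the functions $z_a$ and $z_az_b-\delta_{ab}$, $a\le b$, and put $L(\lambda)=Ee^{\lambda\cdot t(z)-R(z)}$. For small $\sigma_0$, this function is finite and smooth on a fixed ball $|\lambda|\le c$. Restricting the expectation to $|z|\le1$ shows that $\nabla^2L\succeq cI$ there. Also
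$$|\nabla L(0)|=|E[t\,(e^{-R}-1)]|\le C\sigma^3.$$
So $L$ has a unique minimizer on the ball, which satisfies $|\lambda|\le C\sigma^3$ and is interior. It is continuous in $(\mu,V)$, because $L$ is jointly continuous.

The equation $\nabla L(\lambda)=0$ says that $u=R-\lambda\cdot(t(z)-t(0))$ is a residual. Uniqueness was shown in Section 1. We have
$$|u|\le C\min\{\sigma^2(1+|z|^2),\ \sigma^3(1+|z|^3)\}.$$
Consequently $E_\rho u^2\le C\sigma^6$, $\ E_\rho e^{-u}=1-E_\rho u+O(\sigma^6)$, and $\|h/\rho-1\|_{L^2(\rho)}\le C\sigma^3$. This proves the last bound of (b).

*Parts (a) and (b).* Apply (12) with $b=-\nabla u(\mu)-\nabla^2u(\mu)(y-\mu)$, for which $|\nabla u+b|\le K|y-\mu|^2$. Together with (11), this gives
$$\|E_h\nabla^2u\|\le E_h|\nabla u|^2\le C\sigma^4,\qquad|\nabla u(\mu)|=|E_h(\nabla u+b)|\le K\sigma^2.$$
Since $u$ satisfies (8), part (a) follows. With $r=|y-\mu|$, we deduce
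$$\|\nabla^2u\|\le C\min(1,\sigma+r),\quad|\nabla u|\le C\min\{\sigma+r,(\sigma+r)^2\},\quad|u|\le C(\sigma+r)^2. \tag{14}$$
In $L^2(\rho)$, the norms of $\nabla u$ and $\nabla^2u$ are thus at most $C\sigma^2$ and $C\sigma$. By Cauchy–Schwarz, replacing $h$ by $\rho$ changes their means by at most $C\sigma^5$ and $C\sigma^4$. This proves (b).

*Part (c).* We may assume $w=W(\rho,\rho')$. Take a jointly Gaussian optimal coupling $(y,y')$, and let $w_0$ be a small constant.

If $w>w_0$, we use $|u|\le C(\sigma+r)^2$ and the moment constraint in (5). They give $|g_u(\rho)|+|g_u(\rho')|\le C(\sigma+w)^2\le Cw^2$, which suffices.

If $w\le w_0$, put $y_t=y+t(y'-y)$ and $N(t)=Ee^{-u(y_t)}$ for $t\in[0,1]$. The conditional mean of $y'-y$ given $y$ is affine, so $N'(0)=0$ by (11). The Gaussian vector $y_t-\mu$ has $L^2$ norm at most $\sigma+w$. For small $\sigma_0$ and $w_0$, (14) therefore gives $Ee^{-2u(y_t)}\le C$. By Hölder's inequality and the equivalence of Gaussian moments,
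$$|N''(t)|\le E\Big[\big(\|\nabla^2u\|+|\nabla u|^2\big)(y_t)\,|y'-y|^2e^{-u(y_t)}\Big]\le C(\sigma+w)w^2.$$
Finally, $g_u(\rho')\ge-\log N(1)$ by (6), while $g_u(\rho)=-\log N(0)$ and $N(0)\ge1/2$. ∎

### 5.2 The design

Diagonalizing a matrix $S\succeq0$ and using (A2) with Minkowski's inequality, we get
$$\|\operatorname{tr}(ASA^T)\|_{L^p}\le C_p\operatorname{tr}S\qquad(p\ge1). \tag{15}$$
By (A1), $0\le\phi(y-\nabla\phi(y)/K)\le\phi(y)-|\nabla\phi(y)|^2/(2K)$. Hence $|\nabla\phi|^2\le2K\phi$, the function $\sqrt\phi$ is $\sqrt K$-Lipschitz, and $E\phi(Ax)^2\le C$ for $|x|\le K$.

**Lemma 8.** *Assume (A1)–(A3) and $d=o(n)$, and fix $\epsilon\in(0,1)$.*

*(a) With high probability, $\max_i\|A_i\|_F^2\le C(d+\log n)$ and $\|\sum_iA_i^TA_i\|\le6Kn$.*

*(b) With high probability, for all $S\succeq0$ with $\operatorname{tr}S\le4\epsilon^2$, the numbers $w_i=(\operatorname{tr}A_iSA_i^T)^{1/2}$ satisfy*
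$$\Big\|\sum_i\min(1,w_i)A_i^TA_i\Big\|\le C\sqrt\epsilon\,n.$$

*(c) $\|\sum_iA_i^T\nabla^2\phi_i(A_ix_j)A_i-n\nabla^2\Phi(x_j)\|=o_P(n)$ and $|\nabla\psi(x_j)|=O_P(\sqrt{nd})$.*

*(d) $\sum_{i,i'}\|A_iA_{i'}^T\|^3=O_P(nd^3+n^2d^{3/2})$.*

*Proof.* The unit sphere has a $1/4$-net with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. For a fixed index set $\mathcal I$, Markov's inequality gives
$$\mathbb P\Big(\Big\|\sum_{i\in\mathcal I}A_i^TA_i\Big\|>2Kt\Big)\le9^d2^{|\mathcal I|}e^{-t}.$$
Singletons with $t=3(d+\log n)$, and the full set with $t=3n$, give (a).

There are at most $(e/\epsilon)^{\epsilon n}$ sets of size at most $\epsilon n$. Taking $t=3\epsilon n\log(e/\epsilon)$, we find that with high probability the sum over every such set has norm at most $C\sqrt\epsilon\,n$. In (b) we have $\sum_iw_i^2\le24K\epsilon^2n$, so at most $\epsilon n$ indices have $w_i^2>24K\epsilon$. The remaining indices are handled by (a).

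The first claim of (c) is Bernstein's inequality on the net, since $|v^TA^T\nabla^2\phi\,Av|\le K|Av|^2$ is sub-exponential. For the second, the vectors $A_i^T\nabla\phi_i(A_ix_j)$ are centered. Their second moment is at most $2K\,E[\|A\|^2\phi(Ax_j)]\le Cd$, by (15) and Cauchy–Schwarz. The prior contributes $|Q_0x_j|\le K^2d$.

For (d), inequality (15) gives $E\|A_1\|^6\le Cd^3$. Applied conditionally with $S=A_2^TA_2$, it gives $E\|A_1A_2^T\|_F^3\le C\,E\|A_2\|_F^3\le Cd^{3/2}$. ∎

### 5.3 Proof of Theorem 2

Fix $j$. Write $H=\nabla^2\Phi(x_j)$ and $H_i=\nabla^2\phi_i(A_ix_j)$. We apply Lemma 8 with $\epsilon=\epsilon_0<1/(2K)$, chosen small enough for the steps below. All statements hold with high probability.

By (8), Lemma 8(c), the bound $\|Q_0\|=o(n)$, and Lemma 8(b) with $S=(x-x_j)(x-x_j)^T$,
$$\|\nabla^2\psi(x)-nH\|\le\frac n{4K}\qquad(x\in B_j). \tag{16}$$
Whenever $\Sigma\preceq(2K/n)I$, we have $\operatorname{tr}(A_i\Sigma A_i^T)\le\sigma_n^2:=C(d+\log n)/n$ for all $i$. Note that $\sigma_n\to0$, $\ \sigma_n^2\le C\sqrt{d/n}$ and $n\sigma_n^6\le C\tau_n$.

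#### Existence

Consider the compact convex set of pairs $(m,Q)$, with $Q$ symmetric, such that
$$|m-x_j|\le\epsilon_0/2,\qquad\|Q-nH\|\le n/(2K).$$
For such a pair, $q=\mathcal N(m,Q^{-1})$ has covariance at most $(2K/n)I$, so Theorem 1 gives residuals $u_i$ at $A_iq$. Put $R(x)=\sum_iu_i(A_ix)$. Then $\psi-R$ is a quadratic. Theorem 1(a) and Lemma 8(a) give $|\nabla R(m)|\le Cn\sigma_n^2$ and $\|\nabla^2R(m)\|\le Cn\sigma_n$.

Define a continuous map by
$$m'=m-(nH)^{-1}\nabla(\psi-R)(m),\qquad Q'=\nabla^2(\psi-R).$$
By (16), $\|Q'-nH\|\le n/(2K)$ and
$$|m'-x_j|\le\tfrac14|m-x_j|+\tfrac Kn|\nabla\psi(x_j)|+C\sigma_n^2.$$
The set is thus mapped into itself, and Brouwer's theorem gives a pair with $(m',Q')=(m,Q)$.

For that pair $e^{-(\psi-R)}\propto q$, so $q$ is an EP fixed point. The last display gives $W(q,x_j)=O_P(\sqrt{d/n})$, so $q\in\mathcal B_j$. The $i$th cavity has precision at least $(\sigma_n^{-2}-\|H_i\|-C)I$, which is positive. This also holds in the setting of the remark after Theorem 2, where $\sigma_n^2$ may be taken of order $1/n$ and $\max_i\|H_i\|=o_P(n)$.

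#### Every fixed point in $\mathcal B_j$ is narrow

Let $q=\mathcal N(m,\Sigma)\in\mathcal B_j$ be any fixed point, with site precisions $\Lambda_i$. Let $\Pi$ be the spectral projection of $\Sigma$ on its eigenvalues larger than $2K/n$. Put
$$V_i=A_i\Sigma A_i^T,\qquad V_i^+=A_i\Sigma\Pi A_i^T,\qquad w_i^2=E_q|A_i(x-x_j)|^2.$$
Then $0\preceq V_i^+\preceq V_i$ and $\operatorname{tr}(V_i-V_i^+)\le\sigma_n^2$. We claim that
$$\big|\operatorname{tr}[(\Lambda_i-H_i)V_i^+]\big|\le C\min(1,w_i)\operatorname{tr}V_i^+. \tag{17}$$

If $\operatorname{tr}V_i\le\sigma_0^2$, Theorem 1(a) and (8) give $\|\Lambda_i-H_i\|\le C\min(1,w_i)$, and (17) follows. Otherwise $w_i\ge\sigma_0$ and $\operatorname{tr}V_i\le2\operatorname{tr}V_i^+$. By Cauchy–Schwarz and (13), the left side of (17) is then at most
$$2K(\operatorname{tr}V_i\operatorname{tr}V_i^+)^{1/2}\le3K\operatorname{tr}V_i^+,$$
which proves the claim.

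Multiply the equation $\Sigma^{-1}=Q_0+\sum_iA_i^T\Lambda_iA_i$ by $\Sigma\Pi\succeq0$ and take traces. By (17) and Lemma 8(b,c),
$$\operatorname{tr}\Pi\ge\operatorname{tr}\Big[\Sigma\Pi\sum_i\big(A_i^TH_iA_i-C\min(1,w_i)A_i^TA_i\big)\Big]\ge\frac n{2K}\operatorname{tr}(\Sigma\Pi).$$
If $\Pi\ne0$, the right side exceeds $\operatorname{tr}\Pi$. Hence $\Pi=0$, that is, $\Sigma\preceq(2K/n)I$.

#### Minimality and uniqueness

Keep this fixed point $q$, and let $q'\in\mathcal B_j$. Let $S$ be the second-moment matrix of $x'-x$ under an optimal coupling, so that $\operatorname{tr}S=W(q,q')^2\le4\epsilon_0^2$. The numbers $w_i=(\operatorname{tr}A_iSA_i^T)^{1/2}$ dominate $W(A_iq,A_iq')$. By (7), (2), Theorem 1(c) and Lemma 8(a,b),
$$\begin{aligned}F_n(q')-F_n(q)&\ge\frac n{4K}\operatorname{tr}S-C\sum_i\big(\sigma_n+\min(1,w_i)\big)w_i^2\\&\ge n\Big(\frac1{4K}-C\sigma_n-C\sqrt{\epsilon_0}\Big)W(q,q')^2.\end{aligned}$$
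The bracket is positive. Every fixed point in $\mathcal B_j$ is thus the strict minimizer of $F_n$ on $\mathcal B_j$, so there is only one.

#### Accuracy

We use the logarithmic Sobolev inequality on a ball, as Kasprzak et al. (2022) do for the Laplace approximation. The gain comes from the near cancellation of $E_q\nabla R$ and $E_q\nabla^2R$. Katsevich and Rigollet (2024) exploit the exact version of this cancellation for variational inference.

Let $q=q_j$, so that $p_n=(Z_q/Z_n)\,q\,e^{-R}$. Theorem 1(b) and Lemma 8(a) give
$$|E_q\nabla R|\le Cn\sigma_n^5,\qquad\|E_q\nabla^2R\|_F\le C\sqrt d\,n\sigma_n^4.$$
With $T_i=\nabla^3\phi_i(A_ix)$, we also have
$$\|\nabla^3R\|_F^2=\sum_{i,i'}\big\langle T_i,(A_iA_{i'}^T)^{\otimes3}T_{i'}\big\rangle\le C\sum_{i,i'}\|A_iA_{i'}^T\|^3.$$
Apply the Gaussian Poincaré inequality, $\operatorname{var}_qf\le\|\Sigma\|E_q|\nabla f|^2$, twice. With Lemma 8(d), it gives
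$$E_q|\nabla R|^2\le|E_q\nabla R|^2+\|\Sigma\|\,\|E_q\nabla^2R\|_F^2+\|\Sigma\|^2E_q\|\nabla^3R\|_F^2=O_P(n\tau_n).$$

Let $\tilde q$ and $\tilde p$ be $q$ and $p_n$ conditioned on $B_j$. Gaussian concentration gives $q(B_j^c)\le e^{-cn}$. By (3) and (16), $KL(\tilde q\|\tilde p)=O_P(\tau_n)$. If $d^{3/2}\le n$, then $\tau_n\le2d^{3/2}/n$, and Pinsker's inequality gives the first part of (9). Otherwise that part is trivial.

For the second part, compare the two identities
$$\log\big(Z_np_n(B_j)\big)=\log Z_q-E_{\tilde q}R+\log q(B_j)+KL(\tilde q\|\tilde p),$$
$$\log Z_{EP}(q)=\log Z_q-E_qR+O(n\sigma_n^6).$$
The second follows from Theorem 1(b), which also gives $\|R\|_{L^2(q)}\le Cn$. Therefore $|E_qR-E_{\tilde q}R|\le Cn\,q(B_j^c)^{1/2}$ is exponentially small. ∎

### 5.4 A law of large numbers over all Gaussians

Write $g^M_\phi=\min(g_\phi,M)$. Constants with a subscript $M$ may also depend on $M$.

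**Lemma 9.** *Let $\phi\ge0$ and $\|\nabla^2\phi\|\le K$.*

*(a) The function $\sqrt{g_\phi}$ is $\sqrt K$-Lipschitz for $W$. Hence $g_\phi^M$ is $C_M$-Lipschitz.*

*(b) If $(1-\eta)V\preceq V'\preceq(1+\eta)V$, then $|g^M_\phi(\mathcal N(\mu,V'))-g^M_\phi(\mathcal N(\mu,V))|\le C_M\eta$.*

*Proof.* (a) If $\rho$ is the law of $\mu+Lz$, with $z\sim\gamma$ in any dimension, then
$$g_\phi(\rho)=\inf_\nu\big\{KL(\nu\|\gamma)+E_\nu\phi(\mu+Lz)\big\},$$
where $\nu$ has mean zero and identity covariance. Indeed, taking images does not increase $KL$. Conversely, an admissible $h=v\rho$ lifts to $\nu=v(\mu+Lz)\gamma$ with the same cost. This $\nu$ has the required moments: the component of $z$ in $\ker L$ remains an independent standard Gaussian, and the other component is an affine function of $\mu+Lz$.

Write an optimal coupling of $\rho$ and $\rho'$ as $(\mu+Lz,\mu'+L'z)$. For each $\nu$, the square root of the cost is
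$$\big(KL(\nu\|\gamma)+\|\sqrt\phi(\mu+Lz)\|_{L^2(\nu)}^2\big)^{1/2}.$$
Passing to $(\mu',L')$ changes this by at most $\sqrt K\,\|\mu-\mu'+(L-L')z\|_{L^2(\nu)}=\sqrt K\,W(\rho,\rho')$.

(b) We may assume that $\eta>0$ is small and, by (a), that $V\succ0$. After doubling $\eta$, the roles of $V$ and $V'$ can be exchanged. It thus suffices to bound $g_\phi(\mathcal N(\mu,V'))$ from above when $g_\phi(\mathcal N(\mu,V))<M$. The rest of the argument uses only $\phi\ge0$, so we change coordinates to get $\mu=0$ and $V=I$.

Take an admissible $h=v\gamma$ of cost at most $\min(M,g_\phi(\gamma)+\eta)$. Put
$$\Omega=\{v\ge1/4,\ \phi\le4M,\ |y|^2\le4k\}.$$
Each of these three conditions fails with $h$-probability at most $1/4$, so $h(\Omega)\ge1/4$. Since $KL(h\|\gamma)\ge h(\Omega)\log(1/\gamma(\Omega))-\log2$, we get $\gamma(\Omega)\ge e^{-4(M+1)}$.

A non-zero polynomial vanishes only on a null set. By compactness, $\gamma(|P|\le t)\to0$ as $t\to0$, uniformly over quadratics $P$ with unit coefficient vector. The Gram matrix of the monomials of degree at most two in $L^2(1_\Omega\gamma)$ is therefore at least $c_MI$.

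Solving the corresponding linear system gives a quadratic $P$, with $\sup_\Omega|P|\le C_M\eta$, such that $h'=(v+P1_\Omega)\gamma$ has mass one, mean zero and covariance $V'$. For small $\eta$, the density $v'=v+P1_\Omega$ is at least $1/8$ on $\Omega$. By convexity of $v\log v$,
$$KL(h'\|\gamma)-KL(h\|\gamma)\le\int_\Omega(1+\log v')P\,d\gamma\le C_M\eta\int(2+v')\,d\gamma.$$
Also $E_{h'}\phi\le E_h\phi+C_M\eta$. Finally, by moment matching,
$$KL(h'\|\mathcal N(0,V'))=KL(h'\|\gamma)-KL(\mathcal N(0,V')\|\gamma)\le KL(h'\|\gamma).$$
Using $h'$ in (5) proves the claim. ∎

**Lemma 10.** *Under (A1) and (A2), if $d\log n=o(n)$ and $M$ is fixed, then*
$$D(q)=\frac1n\sum_ig^M_{\phi_i}(A_iq)-G_M(q)$$
*tends to zero in probability, uniformly over Gaussians with $W(q,0)\le n$.*

*Proof.* We use Maurey's sampling argument (Pisier, 1981). Fix an integer $r$. Given $q=\mathcal N(m,\Sigma)$, let $L$ have $r$ independent columns of law $\mathcal N(0,\Sigma/r)$, and put $q_L=\mathcal N(m,LL^T)$.

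For any fixed $A$, with $V=A\Sigma A^T$, the matrix $ALL^TA^T$ has the law of $V^{1/2}S_rV^{1/2}$. Here $S_r$ is the empirical second-moment matrix of $r$ standard Gaussian vectors in $\mathbb R^k$, so $E\|S_r-I\|\le Cr^{-1/2}$. Lemma 9(b) gives
$$|D(q)|\le E_L|D(q_L)|+C_Mr^{-1/2}.$$

We have $|D|\le M$, and $\|L\|_F\le n^2$ except with probability $n^{-2}$. It remains to bound $D(q_L)$ on the set $\{|m|\le n,\ \|L\|_F\le n^2\}$. This set has a $1/n$-net with $\exp(O(rd\log n))=e^{o(n)}$ points. By Hoeffding's inequality, the maximum of $|D|$ on the net is $o_P(1)$.

By Lemmas 8(a) and 9(a) and by (15), $D(q_L)$ is $C_M\sqrt{d+\log n}$-Lipschitz in $(m,L)$ with high probability. The bound therefore extends from the net to the whole set. Letting $n\to\infty$ and then $r\to\infty$ completes the proof. ∎

### 5.5 Proof of Theorem 3

The Gaussian $\mathcal N(x_j,I/n)$ lies in $\mathcal B_j$, and its divergence from $\pi$ is $O(d\log n)$. The minimality of $q_j$, the upper bound in (6) and Chebyshev's inequality give
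$$F_n(q_j)\le O(d\log n)+\sum_i\phi_i(A_ix_j)+\frac K{2n}\sum_i\|A_i\|_F^2=n\Phi^\star+o_P(n). \tag{18}$$
By (9), it follows that $\log Z_n\ge-n\Phi^\star-o_P(n)$. Neither bound uses (G).

Take $M$ and $\kappa$ from (G) with $\epsilon=\epsilon_0$, and let $q$ lie outside all the $\mathcal B_j$. If $W(q,0)\le n$, Lemma 10 gives $F_n(q)\ge n(\Phi^\star+\kappa/2)$, uniformly and with high probability. If $W(q,0)>n$, then $g_{\phi_i}\ge0$ and (2) give
$$F_n(q)\ge KL(q\|\pi)\ge\frac{(n-\sqrt{Kd})^2}{2K},$$
which is larger still. Comparing with (18) proves the first claim, with $\kappa_0=\kappa/4$. The statements on fixed points and minimizers then follow from Theorem 2.

Applied to point masses, the same lemma gives
$$Z_n\,p_n\Big(\mathbb R^d\setminus\bigcup_jB_j\Big)\le e^{-n(\Phi^\star+\kappa/2)}+\pi(|x|>n). \tag{19}$$
The last term is at most $e^{-cn^2}$, so the posterior mass outside the $B_j$ is exponentially small.

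The $B_j$ are disjoint. Summing the evidence estimates in (9) therefore gives $\log\hat Z=\log Z_n+O_P(\tau_n)$. Since $|a-b|\le|\log(a/b)|$ on $(0,1]$, each weight $Z_{EP}(q_j)/\hat Z$ is within $O_P(\tau_n)$ of $p_n(B_j)$. The total variation bound follows from (9) when $d^{3/2}\le n$, and is trivial otherwise. ∎

### 5.6 Well-specified models

#### Proof of Theorem 4

Condition on $A$. Write $\rho=Aq$, $y_0=Ax_1$, $g=g_\phi(\rho)$ and $\phi_0=\phi(y_0)$. Fix $T$ and $P$ as in the definition of $\Delta$.

In standardized coordinates $z$ on the support of $\rho$, we have $|P|\le C(1+|z|^2)$. Hence $E_\rho[P^2e^{\lambda|P|}]\le C$ for $0\le\lambda\le\lambda_0$, where $\lambda_0\le1$ depends only on $k$.

Put $s=\lambda T(Y)$ and $\zeta=g-\phi_0+sE_\rho P$. Applying (6) to $\phi+sP$ gives
$$e^{-\zeta}\le E_\rho\Big[\frac{p(Y|y)}{p(Y|y_0)}e^{-sP(y)}\Big].$$
Averaging over $Y\sim p(\cdot|y_0)$, we obtain
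$$E_Ye^{-\zeta}\le E_\rho\int p(Y|y)e^{-\lambda T(Y)P(y)}\,dY\le1-\lambda E_\rho[\theta_TP]+C\lambda^2.$$
Since $|sE_\rho P|\le1$,
$$\min(g-\phi_0,2)\ge\min(\zeta,1)-sE_\rho P\ge1-e^{-\zeta}-sE_\rho P.$$
Therefore
$$E_Y\min(g-\phi_0,2)\ge\lambda E_\rho\big[(\theta_T-\theta_T(y_0))P\big]-C\lambda^2.$$

Take the supremum over $T$ and $P$, and choose $\lambda=c\Delta$, which is allowed because $\Delta\le2$. The right side becomes at least $c\Delta(\rho,y_0)^2$. Finally,
$$\min(g,M)\ge\phi_0+\min(g-\phi_0,2)-(\phi_0+2-M)_+,$$
and the last term has expectation at most $E(\phi_0+2)^2/M\le C/M$. Averaging over $A$ gives (10). ∎

#### Proof of Corollary 5

Here constants may also depend on the family $p(\cdot|y)$. Letting $M\to\infty$ in (10) shows that $x_1$ minimizes $\Phi$. To prove (G), it suffices to bound $E\Delta(Aq,Ax_1)^2$ from below when $\min_jW(q,x_j)\ge\epsilon$.

*(a)* Write $\theta=\theta_T$ and $w=W(\rho,y_0)$. For $w>0$, take $P=(y-y_0)/w$. The integrand in the definition of $\Delta$ is non-negative, and by (4) we have $|y-y_0|\ge w/4$ with probability at least $1/2$. Thus
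$$\Delta(\rho,y_0)\ge\tfrac18\min_\pm|\theta(y_0\pm w/4)-\theta(y_0)|.$$
This is bounded below when $|y_0|$ is bounded and $w$ is bounded below.

By (15) and the Paley–Zygmund inequality, there are $c_0>0$ and $r_0<\infty$ such that, for every $S\succeq0$,
$$\mathbb P\big(a^TSa\ge\operatorname{tr}S/(2K),\ |a^Tx_1|\le r_0\big)\ge c_0.$$
Take $S=E_q(x-x_1)(x-x_1)^T$, for which $a^TSa=W(Aq,Ax_1)^2$ and $\operatorname{tr}S\ge\epsilon^2$. This proves (G).

For (A3), apply (10) to point masses. For a unit vector $v$, it gives
$$\Phi(x_1+tv)-\Phi(x_1)\ge c\,E\big(\theta(a^Tx_1+ta^Tv)-\theta(a^Tx_1)\big)^2.$$
Divide by $t^2$ and use Fatou's lemma. This yields $v^T\nabla^2\Phi(x_1)v\ge c\,E[\theta'(a^Tx_1)^2(a^Tv)^2]$, which is bounded below by the choice $S=vv^T$.

*(b)* Let the $x_j$ be the $k!$ relabelings of $x_1$. We claim that $\Delta(\rho,y_0)$ is bounded below when $|y_0|\le r_0$ and $\rho$ is at distance at least $\eta$ from every permutation of $y_0$.

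If not, take a sequence along which $\Delta\to0$ and $y_0\to y_\ast$. With $P=1$, the predictive densities converge in $L^1$ to $p(\cdot|y_\ast)$. The Cauchy characteristic function does not vanish, so the average of the $k$ marginals of $\rho$ converges weakly to $k^{-1}\sum_\ell\delta_{y_{\ast\ell}}$. By tightness, the marginal means and variances converge along a subsequence. The limit is atomic, so the variances tend to zero and the mean tends to a permutation of $y_\ast$. This is a contradiction.

Now $W(Aq,Ax_j)^2=a^TS_ja$ for a matrix $S_j\succeq0$ of trace $W(q,x_j)^2\ge\epsilon^2$. By (4), all these distances exceed $\eta$ except with probability $2J\eta/\epsilon$. Taking $\eta$ small and $r_0$ large proves (G).

For (A3), we have $\nabla^2\Phi(x_1)=E[A^T\mathcal J(Ax_1)A]$, where $\mathcal J(y)$ is the Fisher information. It is continuous. It is positive definite when the $y_\ell$ are distinct, because distinct translates of the derivative of the Cauchy density are linearly independent.

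Fix a unit vector $v$. By (4), for small $\eta$ and large $r_0$, the following hold together with probability at least $1/2$: $|Ax_1|\le r_0$, the coordinates of $Ax_1$ are $\eta$ apart, and $|Av|\ge\eta$. This bounds $v^T\nabla^2\Phi(x_1)v$ from below. The other $x_j$ follow by symmetry. ∎

### 5.7 Misspecified models

#### Proof of Theorem 6

*Sufficiency in (a).* The functions $G_M$ are continuous by Lemma 9, and they increase to $G$. If $G>\Phi^\star$ on a compact set, the increasing open sets $\{G_M>\Phi^\star+1/M\}$ cover it, so one of them does.

The sets $\{\epsilon\le W(q,x_1)\le\epsilon'\}$ are compact. The condition in (a), together with the hypotheses of the theorem, therefore implies (G). Theorem 3 then gives the convergence.

*Concentration of the posterior.* Restricted to point masses, the same compactness argument needs only the hypotheses of the theorem. The proof of (19) then shows that $p_n(|x-x_1|\le\eta)\to1$ in probability for every $\eta>0$.

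By (4), any Gaussian outside $\mathcal B_1$ gives this ball a mass of at most $2\eta/\epsilon_0$. Hence
$$\inf_{q\notin\mathcal B_1}d_{TV}(q,p_n)\to1\quad\text{in probability}. \tag{20}$$
By (9), also $F_n(q_1)=-\log Z_n+o_P(1)$.

*Necessity in (a), and part (b).* On $B_1$, (16) and Lemma 8(c) give
$$\psi(x)\ge\psi(x_1)-O_P(\sqrt n)\,|x-x_1|+cn|x-x_1|^2.$$
Integrating and using (9), we get
$$F_n(q_1)\ge\sum_i\phi_i(A_ix_1)+\frac d2\log n-O_P(1).$$

Suppose that $q_0=\mathcal N(m_0,\Sigma_0)$ has $\Sigma_0\ne0$ and $G(q_0)\le\Phi^\star$. Put $q'=\mathcal N(m_0,\Sigma_0+I/n)$. Since $\Sigma_0$ has rank at least one, $KL(q'\|\pi)\le\frac{d-1}2\log n+O(1)$.

Convolving both $h$ and $\rho$ in (5) with the same Gaussian preserves the moment constraint and does not increase $KL$. Thus $g_{\phi_i}(A_iq')\le g_{\phi_i}(A_iq_0)+K\|A_i\|_F^2/(2n)$. Together these bounds give
$$F_n(\hat q_n)\le F_n(q')\le F_n(q_1)+X_n-\tfrac12\log n+O_P(1),$$
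where $X_n=\sum_i\{g_{\phi_i}(A_iq_0)-\phi_i(A_ix_1)\}$.

The summands of $X_n$ are i.i.d., with mean $G(q_0)-\Phi^\star\le0$. They have finite variance by (6), (A1) and (15). By the central limit theorem, $\liminf\mathbb P(X_n\le0)\ge1/2$. Since $q_1$ minimizes $F_n$ on $\mathcal B_1$, we get $\liminf\mathbb P(\hat q_n\notin\mathcal B_1)\ge1/2$. With (20), this completes (a).

If $G(q_0)<\Phi^\star$, then $q_0$ is not a point mass, and $X_n/n$ converges to a negative constant. The same display then gives (b).

*Part (c).* Consider the exponential family with base measure $l(y)\,dy$, where $l=e^{-\phi}$, and densities proportional to $l(y)\exp(b^Ty-\frac12y^TBy)$. We have $c_\phi(1+|y|)^{-3}\le l\le1$ for some $c_\phi>0$. The natural domain is thus contained in $\{B\succeq0\}$, and its interior is $\{B\succ0\}$.

At a boundary point of the domain, choose a unit vector $v$ with $Bv=0$ and $b^Tv\ge0$. Integrating over a tube around the half-line $\mathbb R_+v$ shows that the second moment is infinite.

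A minimal exponential family whose sufficient statistic is non-integrable at every boundary point of its domain is steep. The mean map of a steep family is a homeomorphism from the interior of the domain onto the interior of the convex support (Brown, 1986, Proposition 3.3 and Theorem 3.6). Here that image consists of all means and positive definite covariances. So $\phi$ has a residual, with a normalizable cavity, at every non-degenerate $\rho$.

We finish with the usual stationarity calculation. Let $\Psi_l$ and $\Psi$ be the log-partition functions for the base measures $l\,dy$ and $dy$. As a function of the first and second moments of $\rho$, we have $g_\phi=\Psi_l^*-\Psi^*$, where the star denotes the Legendre transform. Its gradient is the natural parameter of the cavity minus that of $\rho$, which is minus the natural parameter of $f$.

Likewise, the gradient of $KL(q\|\pi)$ is the natural parameter of $q$ minus that of $\pi$. The moments of $A_iq$ are linear in those of $q$. Stationarity of $F_n$ at $\hat q_n$ therefore says that $\hat q_n\propto\pi\prod_if_i(A_i\,\cdot)$. ∎

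#### Proof of Corollary 7

The case $s=1$ is Corollary 5(a). For general $s$, Poisson's formula for the upper half-plane gives $\Phi(x)=\log((1+s)^2+x^2)$. So (A1)–(A3) hold with $x_1=0$ and a constant $K$ depending on $s$.

By (4), $E_ql\to0$ as $W(q,0)\to\infty$, for each value of $Y$. By (6), $G_M(q)\to M$ in that limit. Taking $M>\Phi^\star$ gives the condition in (G) for large $\epsilon$. All hypotheses of Theorem 6 thus hold, including that of part (c). It remains to show that $G(\mathcal N(0,s^2))<\Phi^\star$ for large $s$.

Write $Y=s\zeta$, with $\zeta$ standard Cauchy. Rescaling gives $g_\phi(\mathcal N(0,s^2))=2\log s+e_s(\zeta)$, where
$$e_s(\zeta)=\inf_\nu\big\{KL(\nu\|\gamma)+E_\nu\log(s^{-2}+(\zeta-z)^2)\big\}$$
and $\nu$ has mean zero and variance one. For $s\ge1$, this quantity is non-increasing in $s$. It is at most $\log(2+\zeta^2)$, which is integrable.

Fix $\zeta$, put $\alpha=1/(4+4\zeta^2)$, and take
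$$\nu=\alpha\,\mathcal N(\zeta,s^{-2})+(1-\alpha)\,\mathcal N\Big(-\frac{\alpha\zeta}{1-\alpha},\,v\Big),\qquad(1-\alpha)v=1-\frac\alpha{s^2}-\frac{\alpha\zeta^2}{1-\alpha}.$$
This $\nu$ has the required moments, and $5/12\le v\le4/3$. By convexity, $KL(\nu\|\gamma)\le\alpha\log s+O(1)$. By Jensen's inequality on each component, the second term of the cost is at most $-2\alpha\log s+O(1)$. Both $O(1)$ terms depend only on $\zeta$.

Hence $e_s(\zeta)\to-\infty$ for every $\zeta$. By monotone convergence,
$$G(\mathcal N(0,s^2))-\Phi^\star\le E\,e_s(\zeta)\longrightarrow-\infty.$$
Theorem 6(b,c) completes the proof. ∎
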